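# Characterizing Prescribed and Uniform Learning of Indexed Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Stephan and Ye determined which indexed families can be learnt conservatively when the hypothesis space is imposed on the learner. For non U-shaped learning they gave a sufficient condition, and for monotonic learning necessary ones. This paper extends their criterion for uniform conservative learning to one which also characterizes class-preserving-uniform conservative learning and uniform non U-shaped and decisive learning. In particular, a family is uniformly non U-shaped learnable iff tell-tales can be computed from programs on some $\Pi^0_1$ class containing it. Uniform non U-shaped learnability is shown to be $\Sigma_4$-complete and prescribed non U-shaped learnability $\Pi_4$-complete, while both are decidable for automatic families. Prescribed and uniform monotonic learning are characterized as well.

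## 1 Introduction

In Gold's model of inductive inference [8], a learner receives the elements of a language one at a time and has to settle on a correct description of it. The descriptions are indices in a hypothesis space. For indexed families, Angluin [2] characterized learnability by means of finite tell-tale sets. When the intermediate conjectures are constrained, the choice of the hypothesis space matters. Zeugmann and Lange [19] survey the characterizations known for the case that the learner makes this choice, and Berger et al. [5] compare many further constraints.

Jain, Stephan and Ye [12] took the choice away from the learner. In *prescribed* learning there must be a learner for every hypothesis space. In *uniform* learning this learner must be computable from a program for the space. Their central result [12, Theorems 8 and 9 and the remark following them] concerns families which are conservatively learnable in their own indexing. Such a family is uniformly conservatively learnable iff its members are cofinite with a recursive bound on the missing elements. It is prescribed conservatively learnable iff this holds with finitely many exceptions. For uniform non U-shaped learning they showed that finite learnability suffices. For monotonic learning they showed that all, or almost all, members must be finite. Related work treats r.e. classes [13], numberings in which every learnable class can be learnt [11] and the synthesis of a learner from a description of the class [3].

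The aim of this paper is to extend the characterization from conservative learning to these other criteria. The key notion is a *tell-tale function on a class $\mathcal P$*, which computes tell-tales from programs and makes no mistake on sets in $\mathcal P$. Theorems 7 and 9 show that an indexed family $\mathcal L$ is

- uniformly conservatively learnable iff it has a tell-tale function on the class of all sets;
- class-preserving-uniformly conservatively learnable iff it has one on $\mathcal L$;
- uniformly non U-shaped learnable iff it has one on some $\Pi^0_1$ class containing $\mathcal L$.

The first item is a form of the criterion in [12]. The third is the main result.

Prescribed non U-shaped learning turns out not to be uniform learning with finitely many exceptions. A structural characterization of it is given here only for families with a decidable first-order theory. For arbitrary families the property is $\Pi_4$-complete, so no $\Sigma_4$ criterion, such as those above, can describe it. Index sets of this kind were studied by Beros [6] for unconstrained learning of r.e. classes.

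Section 2 treats conservative learning, Section 3 non U-shaped learning, Section 4 its complexity and Section 5 monotonic learning.

Let $\langle\cdot,\cdot\rangle$ be Cantor's pairing function, extended to triples. It is increasing in each argument and at least as large as each argument. Let $\varphi_0,\varphi_1,\ldots$ be an acceptable numbering of the partial-recursive functions, and write $\varphi_e(x,y)$ for $\varphi_e(\langle x,y\rangle)$. Steps are counted so that a computation halting within $s$ steps has output at most $s$. For an r.e. set $V$, let $V_s$ be the finite part enumerated within $s$ steps. The symbol $\subset$ denotes proper inclusion.

A set $X\subseteq\mathbb N$ is identified with its characteristic sequence, and $e$ is a *program for $X$* if $\varphi_e$ is this sequence. The letters $\alpha,\beta$ denote binary strings. The prefix of $X$ of length $n$ is $X[n]$, and $\alpha\preceq X$ means that $\alpha$ is a prefix of $X$.

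A *$\Pi^0_1$ class* consists of all sets with no prefix in some r.e. set of strings. The *closure* $\mathrm{cl}(\mathcal L)$ consists of all sets each of whose prefixes is a prefix of a member of $\mathcal L$. Every $\Pi^0_1$ class containing $\mathcal L$ contains $\mathrm{cl}(\mathcal L)$. If the prefixes of members of $\mathcal L$ form a recursive set, then $\mathrm{cl}(\mathcal L)$ is itself a $\Pi^0_1$ class.

**Definition 1.** A class $\mathcal L=\{L_0,L_1,\ldots\}$ is an *indexed family* if $a,x\mapsto L_a(x)$ is recursive. Repetitions are allowed unless stated otherwise. A *hypothesis space for $\mathcal L$* is an indexed family $\mathcal H=\{H_0,H_1,\ldots\}\supseteq\mathcal L$.

The *content* of a sequence over $\mathbb N\cup\{\#\}$ is the set of numbers in it. A *text* for $L$ is an infinite sequence with content $L$. Let $T_a$ be a text for $L_a$ computed uniformly from $a$.

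A *learner* is a recursive map $M$ from finite sequences to $\mathbb N\cup\{?\}$. It *learns $\mathcal L$ with respect to $\mathcal H$* if, on every text for any $L\in\mathcal L$, it converges to an $h$ with $H_h=L$. In the following constraints, outputs ? are disregarded.

- $M$ is *conservative* [2] if $\mathrm{content}(\sigma\tau)\subseteq H_{M(\sigma)}$ implies $H_{M(\sigma\tau)}=H_{M(\sigma)}$.
- $M$ is *decisive* [4] if $H_{M(\sigma)}=H_{M(\sigma\tau\rho)}$ implies $H_{M(\sigma\tau)}=H_{M(\sigma)}$.
- $M$ is *non U-shaped* [4] if this last implication holds whenever $\mathrm{content}(\sigma\tau\rho)\subseteq H_{M(\sigma)}\in\mathcal L$.
- $M$ is *monotonic* [14] if $\mathrm{content}(\sigma\tau)\subseteq L\in\mathcal L$ implies $L\cap H_{M(\sigma)}\subseteq H_{M(\sigma\tau)}$.

**Definition 2** [12]. Let $I$ be one of these constraints. The family $\mathcal L$ is *prescribed $I$ learnable* if it has an $I$ learner with respect to each of its hypothesis spaces.

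It is *uniformly $I$ learnable* if there are uniformly partial-recursive $M_0,M_1,\ldots$ such that, whenever $\varphi_d$ is the decision procedure $h,x\mapsto H_h(x)$ of a hypothesis space $\mathcal H$ for $\mathcal L$, the function $M_d$ is an $I$ learner for $\mathcal L$ with respect to $\mathcal H$. It is *class-preserving-uniformly $I$ learnable* if this holds for the spaces with the same members as $\mathcal L$.

**Remark 3.** The following results of [12, Theorems 15, 19 and 20] will be used.

(a) Non U-shaped and decisive learnability coincide, both for prescribed and for uniform learning.

(b) A uniformly monotonically learnable family has no infinite member. A prescribed monotonically learnable family has only finitely many infinite members.

Throughout, $\mathcal L$ is an indexed family. It is convenient to represent Angluin's tell-tale sets by prefixes.

**Definition 4.** A string $\alpha\preceq X$ is a *tell-tale for $X$* if there is no $L\in\mathcal L$ with $\alpha\preceq L$ and $L\subset X$. Every longer prefix of $X$ is then a tell-tale too.

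Let $\mathcal P\supseteq\mathcal L$. A *tell-tale function for $\mathcal L$ on $\mathcal P$* is a partial-recursive function $q$ such that, for every program $e$ for a set $X$:

- if $X\in\mathcal L$, then $q(e)$ is defined;
- if $X\in\mathcal P$ and $q(e)$ is defined, then $X[q(e)]$ is a tell-tale for $X$.

The first lemma deals with a single hypothesis space. Its conservative case is a variant of the tell-tale characterizations surveyed in [19].

**Lemma 5.** *Let $\mathcal H$ be a hypothesis space for $\mathcal L$. Call a pair $(p,R)$, with $p$ partial-recursive and $R$ r.e., a certificate for $\mathcal H$ if*

(C1) *every member of $\mathcal L$ has an index in $\mathrm{dom}(p)$;*

(C2) *for $h\in\mathrm{dom}(p)-R$, the string $H_h[p(h)]$ is a tell-tale for $H_h$;*

(C3) *$H_h\notin\mathcal L$ for all $h\in R$.*

*Then $\mathcal L$ has a non U-shaped learner with respect to $\mathcal H$ iff there is a certificate. It has a conservative one iff there is a certificate with $R=\emptyset$. Given a decision procedure for $\mathcal H$, the translations in both directions are effective.*

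**Proof.** Let $M$ be a non U-shaped learner. Given $h$, search for a sequence $\sigma_h$ with $M(\sigma_h)=h$ and $\mathrm{content}(\sigma_h)\subseteq H_h$. If one is found, let $p(h)$ be a strict upper bound of its content. Enumerate $h$ into $R$ if, in addition, there is a $\tau$ with content in $H_h$ such that $M(\sigma_h\tau)$ is an index of a set different from $H_h$. This condition is r.e.

The final conjectures of $M$ witness (C1). If $H_h[p(h)]\preceq L$ and $L\subset H_h$ for some $L\in\mathcal L$, then $\sigma_h$ extends to a text for $L$. On this text $M$ later conjectures $L$, so $h\in R$. This gives (C2). If $h\in R$ and $H_h\in\mathcal L$, then $M$ makes a U-shape on any text for $H_h$ extending $\sigma_h\tau$. This gives (C3). If $M$ is conservative, then $R=\emptyset$.

Conversely, let $(p,R)$ be a certificate. On input $\sigma$ of length $t$, call $h$ *refuted* if $h\in R_t$ or $\mathrm{content}(\sigma)\not\subseteq H_h$. Call $h\le t$ *eligible* if it is not refuted, $p(h)$ halts within $t$ steps and all elements of $H_h$ below $p(h)$ occur in $\sigma$. The learner repeats its previous output if that is an index which is not refuted. Otherwise it outputs the least eligible index, or ? if there is none.

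Consider a text for $L\in\mathcal L$. By (C3), no index of $L$ is ever refuted, so the learner is non U-shaped. By (C1), some index $h_0$ of $L$ is eligible from some time on. After that time every newly chosen index is at most $h_0$. Refutation is permanent, so the learner converges to an index $h$ which is eligible and never refuted. Then $h\notin R$, $L\subseteq H_h$ and $H_h[p(h)]\preceq L$. Hence $H_h=L$ by (C2).

If $R=\emptyset$, only conjectures contradicted by the data are abandoned, so the learner is conservative. ∎

A learner needs to accept only one index of each language. The next lemma shows that uniformity forces it, in effect, to accept all programs.

**Lemma 6.** *Let $\mathcal L$ be uniformly non U-shaped learnable. Then there are a partial-recursive $q$ and an r.e. set $R$ such that, for every program $e$ for a set $X$:*

(i) *if $X\in\mathcal L$, then $e\in\mathrm{dom}(q)-R$;*

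(ii) *if $e\in\mathrm{dom}(q)-R$, then $X[q(e)]$ is a tell-tale for $X$.*

*If $\mathcal L$ is uniformly conservatively learnable, one can arrange that $R$ contains no program for a set. If $\mathcal L$ is only class-preserving-uniformly non U-shaped learnable, one still obtains* (i) *and* (ii) *for $X\in\mathcal L$.*

**Proof.** From any $e$, compute a program for the partial function

$$H^e_{\langle a,x\rangle}(y)=\begin{cases}\varphi_e(y),&\text{if }\varphi_e(x)\downarrow=L_a(x);\\ L_a(y),&\text{if }\varphi_e(x)\downarrow\neq L_a(x).\end{cases}$$

Call $\langle a,x\rangle$ a *copy* if the first case applies. Apply the uniform learning procedure to this program, and then the translation of Lemma 5. This yields pairs $(p^e,R^e)$ effectively in $e$. Let $h(e)$ be the first copy found in $\mathrm{dom}(p^e)$, if any, and put

$$q(e)=p^e(h(e)),\qquad R=\{e: h(e)\text{ is defined and }h(e)\in R^e\}.$$

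Suppose that $e$ is a program for $X$. Then the sets $H^e_h$ form an indexing of $\mathcal L\cup\{X\}$, and the indices of $X$ are exactly the copies. The pair $(p^e,R^e)$ is a certificate for this space. So (i) follows from (C1) and (C3), and (ii) follows from (C2).

For conservative learners $R^e=\emptyset$, so $e\notin R$. For the last claim, note that the space is class-preserving when $X\in\mathcal L$. ∎

## 2 Conservative Learning

The two uniform versions of conservative learning correspond to the largest and the smallest choice of $\mathcal P$.

**Theorem 7.** (a) *$\mathcal L$ is uniformly conservatively learnable iff it has a tell-tale function on the class of all sets.*

(b) *$\mathcal L$ is class-preserving-uniformly conservatively learnable iff it has a tell-tale function on $\mathcal L$.*

**Proof.** In both cases Lemma 6 gives necessity. For sufficiency, let $q$ be the tell-tale function and $\mathcal H$ a hypothesis space, class-preserving in case (b). From its decision procedure compute a program $e_h$ for each $H_h$, and put $p(h)=q(e_h)$. Then $(p,\emptyset)$ is a certificate, and Lemma 5 yields the learner effectively. ∎

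Say that a recursive function $r$ *isolates* $\mathcal L$ if, for every $a$, the set $L_a$ is the only member of $\mathcal L$ with prefix $L_a[r(a)]$. Part (a) gives back the criterion of [12] in the following form.

**Corollary 8.** *$\mathcal L$ is uniformly conservatively learnable iff it is isolated by a recursive $r$ such that each $L_a$ contains all $x\ge r(a)$.*

**Proof.** Let $q$ be a tell-tale function on the class of all sets. By the recursion theorem, compute from $a$ an $e$ such that $\varphi_e(x)=1$ if $q(e)$ halts within $x$ steps, and $\varphi_e(x)=L_a(x)$ otherwise. If $q(e)$ diverged, $e$ would be a program for $L_a$, which is impossible. So $q(e)$ halts, say in exactly $r(a)$ steps.

Then $e$ is a program for $X=L_a[r(a)]1^\infty$, and $L_a[r(a)]$ is a tell-tale for $X$. Every member with this prefix is a subset of $X$ and therefore equals $X$.

Conversely, let $q(e)=r(a)$ for the first $a$ found such that $\varphi_e$ agrees with $L_a$ below $r(a)$. The only member with this prefix is $L_a$, and it is not a proper subset of any set with this prefix. ∎

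## 3 Non U-Shaped Learning

A non U-shaped learner may abandon a consistent conjecture if that conjecture lies outside $\mathcal L$. The main theorem shows that a single $\Pi^0_1$ class accounts for this freedom in all hypothesis spaces at once. The construction of the class adapts the argument behind the theorem of Kreisel, Lacombe and Shoenfield [16].

**Theorem 9.** *For every indexed family $\mathcal L$, the following are equivalent.*

(a) *$\mathcal L$ is uniformly non U-shaped learnable.*

(b) *$\mathcal L$ is uniformly decisively learnable.*

(c) *$\mathcal L$ has a tell-tale function on some $\Pi^0_1$ class $\mathcal P\supseteq\mathcal L$.*

**Proof.** The equivalence of (a) and (b) is Remark 3(a).

Assume (c), with tell-tale function $q$. Given a hypothesis space, compute programs $e_h$ for the sets $H_h$. Put $p(h)=q(e_h)$ and $R=\{h:H_h\notin\mathcal P\}$. Since $\mathcal P$ is a $\Pi^0_1$ class, $R$ is r.e. uniformly in the decision procedure of the space. The pair $(p,R)$ is a certificate, so Lemma 5 gives (a).

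Assume (a), and take $q$ and $R$ from Lemma 6. By the recursion theorem with parameters there is a recursive $g$ such that $\varphi_{g(e)}(x)$ is computed as follows.

- If $g(e)\notin R_x$, output $\varphi_e(x)$.
- Otherwise let $t\le x$ be least with $g(e)\in R_t$. Compute $\beta_e=\varphi_e(0)\ldots\varphi_e(t-1)$, search for the least $a$ with $\beta_e\preceq L_a$ and output $L_a(x)$.

Let $U$ be the r.e. set of all $\beta_e$ for which $g(e)\in R$ and the $t$ values above are defined and binary. Let $\mathcal P$ be the class of sets with no prefix in $U$.

Suppose that some $\beta_e\in U$ is a prefix of a member of $\mathcal L$. Then the search succeeds, and $g(e)$ is a program for the set $L_a$ found. As $g(e)\in R$, this contradicts Lemma 6(i). Hence $\mathcal L\subseteq\mathcal P$.

Now let $e$ be a program for a set $X\in\mathcal P$. If $g(e)$ were in $R$, then $\beta_e$ would be a prefix of $X$ in $U$. So $g(e)\notin R$, and $g(e)$ is also a program for $X$. By Lemma 6, $e\mapsto q(g(e))$ is a tell-tale function on $\mathcal P$. ∎

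In particular, the cofiniteness requirement of Corollary 8 can be dropped for non U-shaped learning.

**Corollary 10.** *If a recursive function isolates $\mathcal L$, then $\mathcal L$ is uniformly non U-shaped learnable.*

**Proof.** Let $r$ isolate $\mathcal L$. Let $\mathcal P$ consist of all $X$ such that, for every $a$, $L_a[r(a)]\preceq X$ implies $X=L_a$. This is a $\Pi^0_1$ class containing $\mathcal L$. The function $q$ from the last paragraph of the proof of Corollary 8 is a tell-tale function on it. ∎

This contains the sufficient condition of [12, Theorem 14]. Indeed, if a learner's first conjecture is always correct, then the data it has seen on $T_a$ at that moment lie in no member other than $L_a$.

The corollary also covers the non-erasing pattern languages over a finite alphabet with at least two letters, which are not finitely learnable. A word is generated only by patterns no longer than itself, and two patterns generate the same language only if they agree up to renaming of variables [1]. So an isolating prefix can be found by search.

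The next example shows that the converse of Corollary 10 fails, and that it matters that $q$ receives a program rather than a finite part of the set. It uses the idea of Post's simple set [17]. For semi-decision problems, such a gap between programs and finite information was found by Friedberg [7] and analysed by Hoyrup and Rojas [9].

**Example 11.** *There is a uniformly non U-shaped learnable family in which every prefix of $L_0$ is also a prefix of a member properly containing $L_0$.*

**Proof.** Let $\psi(e)$ be the first $b$ found with $\varphi_e(2b+1)=1$, and let $S=\{\psi(e):\psi(e)>2e\}$. This set is r.e. It is coinfinite, as it has at most $n$ elements up to $2n$. Let $L_0$ be the set of even numbers and

$$L_{b+1}=\{2b+1\}\cup\{2x:b\notin S_x\}.$$

The only proper inclusions are $L_0\subset L_{b+1}=L_0\cup\{2b+1\}$ for $b\notin S$. This gives the claim about prefixes.

If $e$ is a program for $L_{b+1}$ with $b\notin S$, then $\psi(e)=b$ and so $b\le 2e$. Hence $q(e)=4e+2$ is a tell-tale function on $\mathcal L$.

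Finally, $X\in\mathcal L$ iff, for all $b$ and $x$:

- $2b+1\in X$ implies $X=L_{b+1}$;
- $2x\notin X$ implies $2b'+1\in X$ for some $b'\in S_x$.

So $\mathcal L$ is a $\Pi^0_1$ class, and Theorem 9 applies. ∎

Learning does fail when nearby supersets can be found effectively. The following notion replaces the cofinite extensions used for conservative learning in [12].

**Definition 12.** A *trap* for $\mathcal L$ consists of a recursive set $D$ of strings and uniformly recursive sets $X_\alpha\in\mathrm{cl}(\mathcal L)$, for $\alpha\in D$, such that $\alpha$ is a prefix of $X_\alpha$ but not a tell-tale for it. The trap *catches* $L\in\mathcal L$ if almost all prefixes of $L$ are in $D$.

**Theorem 13.** (a) *If a trap catches some member, then $\mathcal L$ is not uniformly non U-shaped learnable.*

(b) *If a trap catches infinitely many members, then $\mathcal L$ is not prescribed non U-shaped learnable.*

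**Proof.** (a) Let $L\in\mathcal L$ satisfy $L[n]\in D$ for all $n\ge n_0$. Suppose that $q$ and $\mathcal P$ are as in Theorem 9(c). By the recursion theorem there is an $e$ such that $\varphi_e$ copies $L$ below the least $s\ge n_0$ for which $q(e)$ halts within $s$ steps, and copies $X_{L[s]}$ from $s$ on.

This $s$ exists, since otherwise $e$ would be a program for $L$ with $q(e)$ undefined. So $e$ is a program for $X_{L[s]}\in\mathrm{cl}(\mathcal L)\subseteq\mathcal P$, and $q(e)\le s$. Then $L[s]$ is a tell-tale for $X_{L[s]}$, a contradiction.

(b) List all pairs of a partial-recursive function and an r.e. set as $(p^i,R^i)$. A space $\mathcal H$ is built by finite injury. Requirement $i$ ensures that $(p^i,R^i)$ is not a certificate.

At the start of stage $s$, all strings $H_h[s]$ are defined. Each index $h$ has a *target*, which is a recursive set in $\mathrm{cl}(\mathcal L)$ extending $H_h[s]$. The initial target of $\langle a,j\rangle$ is $L_a$. A requirement may *hold* one index. Requirement $i\le s$ needs attention in the following two cases.

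1. It holds no index, and there is an $h=\langle a,j\rangle\le s$ with $a\ge i$ such that $h$ is not held by any $i'<i$, $p^i(h)$ halts within $s$ steps and $H_h[s]\in D$.
2. It holds an index $h\in R^i_s$ and has not acted since taking $h$.

The least requirement needing attention, if any, acts. In case 1 it takes the least such $h$, any previous holder loses $h$, and the target of $h$ becomes $X_{H_h[s]}$. In case 2 the target of $h$ becomes the first $L_b$ extending $H_h[s]$. This $L_b$ exists because the old target is in $\mathrm{cl}(\mathcal L)$. At the end of the stage, every $H_h(s)$ is defined according to the target of $h$. Thus $\mathcal H$ is an indexed family.

Once the requirements below $i$ have stopped acting, $i$ acts at most twice more. By induction, every requirement acts, and needs attention, only finitely often. Only requirements $i\le a$ change targets of indices $\langle a,j\rangle$. So for each $a$, we have $H_{\langle a,j\rangle}=L_a$ for almost all $j$. In particular $\mathcal H\supseteq\mathcal L$.

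Suppose that $(p^i,R^i)$ is a certificate. Only finitely many sets have an index $\langle a,j\rangle$ with $a<i$ or an index ever held by some $i'<i$. Choose a caught member which is not among them. By (C1) it has an index in $\mathrm{dom}(p^i)$, and this index meets the conditions on $h$ in case 1 at all large stages. Hence $i$ eventually takes some index $h$, at a stage $s$, and holds it forever.

If $h\in R^i$, then $i$ later acts under case 2 and $H_h\in\mathcal L$, contradicting (C3). Otherwise $H_h=X_{H_h[s]}$. Since $p^i(h)\le s$, this contradicts (C2). So there is no certificate, and Lemma 5 completes the proof. ∎

For well-behaved families, traps are the only obstruction. Call $\alpha$ *safe* if it is a tell-tale for every $X\in\mathrm{cl}(\mathcal L)$ extending it. Call $L\in\mathcal L$ *critical* if it has no safe prefix. The *theory of $\mathcal L$* is the first-order theory of the structure with two copies of $(\mathbb N,<)$, one for indices and one for elements, and the relation $x\in L_a$.

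**Theorem 14.** *Assume that the theory of $\mathcal L$ is decidable.*

(a) *$\mathcal L$ is uniformly non U-shaped learnable iff it has no critical member.*

(b) *$\mathcal L$ is prescribed non U-shaped learnable iff it has only finitely many critical members and each of them has a tell-tale.*

**Proof.** Every number is definable in $(\mathbb N,<)$. So the prefixes of members form a recursive set, and $\mathrm{cl}(\mathcal L)$ is a $\Pi^0_1$ class. Likewise the following relation $\Phi(\beta,b,x)$ is decidable:

$$\forall n\,\exists a\,[\,\beta\preceq L_a\ \wedge\ x\in L_a\ \wedge\ \forall y<n\,(y\in L_b\Rightarrow y\in L_a)\,].$$

By compactness, $\Phi(\beta,b,x)$ holds iff some set in $\mathrm{cl}(\mathcal L)$ extends $\beta$ and contains $L_b\cup\{x\}$. Thus $\alpha$ is unsafe iff there are $b,x$ with $\alpha\preceq L_b$, $x\notin L_b$ and $\Phi(\alpha,b,x)$. This condition is first-order, hence decidable.

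Given an unsafe $\alpha$, find such $b,x$ and extend $\alpha$ bit by bit, preserving $\Phi(\cdot,b,x)$. The resulting set $X_\alpha$ lies in $\mathrm{cl}(\mathcal L)$ and properly contains $L_b$. This defines a trap which catches all critical members. Both necessity claims now follow from Theorem 13, together with the fact that a certificate provides a tell-tale for every member.

For sufficiency in (a), let $q(e)$ be the least $n$ such that $\varphi_e(0)\ldots\varphi_e(n-1)$ is safe. This is a tell-tale function on $\mathrm{cl}(\mathcal L)$.

For sufficiency in (b), let $\mathcal H$ be given. Let $R=\{h:H_h\notin\mathrm{cl}(\mathcal L)\}$, and let $p(h)$ be the least $n$, if any, such that $H_h[n]$ is safe. Extend $p$ to one index of each critical member, with the length of a tell-tale as its value. The result is a certificate. ∎

The proof shows that both conditions are fixed first-order sentences. An automatic family [10], with the length-lexicographic orders on its indices and words, is an automatic structure. The theory of such a structure is decidable uniformly in the defining automata [15]. Hence one can decide from these automata whether the family is prescribed, or uniformly, non U-shaped learnable.

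## 4 Complexity of Non U-Shaped Learning

The complexity of a property of indexed families is that of the set of all $z$ such that $\varphi_z$ decides a family with the property. For example, the condition in Corollary 8 is $\Sigma_3$. This section shows that no condition that simple can replace Theorem 9(c). Both lower bounds use the following construction.

Let $\mathcal Q_0,\mathcal Q_1,\ldots$ be uniformly $\Pi^0_1$ classes. Represent $\mathcal Q_c$ as the set of infinite paths of a binary tree $\Gamma_c$, where the trees are uniformly recursive. Fix an effective bijective coding of strings with $\mathrm{code}(\beta)\ge|\beta|$. Put

$$\begin{aligned}
Z_c(Y)&=\{\langle c,3x\rangle:x\in\mathbb N\}\cup\{\langle c,3x+1\rangle:x\in Y\},\qquad B_c=Z_c(\emptyset),\\
F_{c,\beta}&=\{\langle c,3x\rangle:x<|\beta|\}\cup\{\langle c,3x+1\rangle:x<|\beta|,\ \beta(x)=1\}\cup\{\langle c,3\,\mathrm{code}(\beta)+2\rangle\}.
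\end{aligned}$$

The last element listed is the *marker* of $F_{c,\beta}$. The *associated family* consists of all $B_c$ and all $F_{c,\beta}$ with $\beta\in\Gamma_c$. An indexing of it is obtained effectively from the classes $\mathcal Q_c$. Call $Z_c(Y)$ a *decoy* if $Y\in\mathcal Q_c$ and $Y\ne\emptyset$.

**Lemma 15.** *Let $\mathcal L$ be the associated family.*

(a) *No member of $\mathcal L$ properly contains another, and $\mathrm{cl}(\mathcal L)$ is a $\Pi^0_1$ class.*

(b) *The inclusions $L\subset X$ with $L\in\mathcal L$ and $X\in\mathrm{cl}(\mathcal L)$ are exactly the inclusions $B_c\subset Z_c(Y)$ where $Z_c(Y)$ is a decoy.*

(c) *$\mathcal L$ has a non U-shaped learner with respect to a hypothesis space $\mathcal H$ if some r.e. set $G$ contains an index of every $B_c$ and no index of a decoy.*

**Proof.** (a) Each marker lies in only one member, and the sets $B_c$ are infinite and pairwise disjoint. This gives the first claim.

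For $c\ge n$, the sets $B_c$ and $F_{c,\beta}$ have no element below $n$. For $|\beta|>n$, the sets $F_{c,\beta}$ and $F_{c,\beta[n]}$ agree below $n$. So the finite set of prefixes of length $n$ of members can be computed from $n$.

(b) For $Y\in\mathcal Q_c$, the set $Z_c(Y)$ agrees with $F_{c,Y[n]}$ below $n$. So all decoys lie in the closure.

Conversely, let $L\subset X\in\mathrm{cl}(\mathcal L)$. A set in the closure containing the marker of $F_{c,\beta}$ must equal $F_{c,\beta}$. Hence $L=B_c$ for some $c$. For large $n$, a member extending $X[n]$ contains $\langle c,0\rangle$ and differs from $B_c$, so it has the form $F_{c,\beta_n}$. Since $B_c\subseteq X$, the lengths $|\beta_n|$ tend to infinity, and so do the markers. Thus the $\beta_n$ converge to some $Y\in\mathcal Q_c$ with $X=Z_c(Y)$. As $X\ne B_c$, we have $Y\ne\emptyset$.

(c) Let $R=\{h:H_h\notin\mathrm{cl}(\mathcal L)\}$. Let $p(h)=0$ if $h\in G$ or $H_h$ contains a marker, and leave $p(h)$ undefined otherwise. By (a) and (b), this is a certificate. ∎

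Recall that finiteness of r.e. sets is $\Sigma_2$-complete and cofiniteness is $\Sigma_3$-complete, and that these facts relativize [18].

**Theorem 16.** *Uniform non U-shaped learnability is $\Sigma_4$-complete.*

**Proof.** Theorem 9(c) asks for indices of $q$ and $\mathcal P$ such that:

- $\mathcal L\subseteq\mathcal P$;
- $q(e)$ is defined whenever $\varphi_e=L_a$ for some $a$;
- there are no $e,n,a$ such that $e$ is a program for some $X\in\mathcal P$, $q(e)=n$, $X[n]\preceq L_a$ and $L_a\subset X$.

Each of these conditions is $\Pi_3$, which gives the upper bound.

Let $A$ be a $\Sigma_4$ set. Cofiniteness of $\Sigma_2$ sets is $\Sigma_4$-complete. So from $z$ one can compute uniformly r.e. sets $V^0,V^1,\ldots$ such that $z\in A$ iff almost all $V^j$ are finite.

Let $\mathcal S_j$ be the $\Pi^0_1$ class of all $Y$ such that $Y(x)\ne\varphi_x(x)$ whenever, for some $t\ge x$, the computation $\varphi_x(x)$ halts within $t$ steps and $V^j_t=V^j_x$.

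If $V^j$ is finite, this restriction applies to almost all $x$ for which $\varphi_x(x)$ is defined. A recursive set has infinitely many programs, so $\mathcal S_j$ then has no recursive member.

If $V^j$ is infinite, the following procedure, which is uniform in $j$, computes a member $Y_j$ of $\mathcal S_j$. On input $x$, find $u>x$ with $V^j_u\neq V^j_x$. Output 1 if $\varphi_x(x)$ halts within $u$ steps with value 0, and output 0 otherwise.

Let $\mathcal Q_0$ consist of $\emptyset$ and all sequences $0^m1Y$ such that $m=\langle j,k,s\rangle$, $k\le j$, $\varphi_k(j)$ halts in exactly $s$ steps and $Y\in\mathcal S_j$. This is a $\Pi^0_1$ class. Let all other $\mathcal Q_c$ be empty, and let $\mathcal L$ be the associated family.

Suppose that $z\in A$. Then only finitely many values $m$ occur in recursive members of $\mathcal Q_0$. So there is an $n$ such that every recursive decoy differs from $B_0$ below $n$. By Lemma 15, the constant $n$ is a tell-tale function on the $\Pi^0_1$ class $\mathrm{cl}(\mathcal L)$. Hence $\mathcal L$ is uniformly non U-shaped learnable.

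Suppose that $z\notin A$ and that $q,\mathcal P$ are as in Theorem 9(c). There is a recursive $g$ such that, whenever $V^j$ is infinite, $g(k,j)$ is a program for

- $B_0$, if $\varphi_k(j)$ diverges;
- $Z_0(0^{\langle j,k,s\rangle}1Y_j)$, if $\varphi_k(j)$ halts in exactly $s$ steps.

Indeed, if $\varphi_k(j)$ has not halted within $x$ steps, then $\langle0,3x+1\rangle$ lies outside the set in either case.

By the recursion theorem, choose $k$ with $\varphi_k(j)=q(g(k,j))$ for all $j$. Choose $j\ge k$ with $V^j$ infinite. If $\varphi_k(j)$ diverged, $q$ would be undefined on a program for $B_0$. So it halts in some number $s$ of steps, with value at most $s$. Then $g(k,j)$ is a program for a decoy $X\in\mathcal P$, and $X[s]$ is a tell-tale for $X$. But $X[s]\preceq B_0$ and $B_0\subset X$, a contradiction. ∎

**Theorem 17.** *Prescribed non U-shaped learnability is $\Pi_4$-complete.*

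**Proof.** Call $h$ a *least index* in $\mathcal H$ if $H_h\ne H_{h'}$ for all $h'<h$. The least indices form an r.e. set. Enumerating them gives another hypothesis space with the same members. So if $\mathcal L$ is prescribed non U-shaped learnable, then every space has a non U-shaped learner which outputs only least indices. The certificate constructed from it in Lemma 5 satisfies

(C1′) for all $a$ and $h$, if $h$ is a least index and $H_h=L_a$, then $p(h)$ is defined.

Conversely, (C1′) implies (C1). The conditions (C1′), (C2) and (C3) are $\Pi_2$, so the existence of such a certificate is $\Sigma_3$. The statement that $\varphi_d$ decides a hypothesis space for $\mathcal L$ is $\Pi_3$. Quantifying the implication over all $d$ gives a $\Pi_4$ condition.

Let $A$ be a $\Pi_4$ set. From $z$ compute uniformly r.e. sets $V^0,V^1,\ldots$ such that $z\in A$ iff all $V^k$ are cofinite. Let $\psi_i$ be the restriction of $\varphi_i$ to the longest initial segment of $\mathbb N$ on which it is defined. The $\psi_i$ are uniformly partial-recursive, and each is total or has finite domain.

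For $c=\langle k,w\rangle$, let $\mathcal Q_c$ consist of $\emptyset$ and all nonempty $Y$ such that, with $m=\min(Y)$:

1. $w\notin V^k_m$;
2. for all $i\le k$, all $h$ and $x=m+1+\langle i,h\rangle$, if $\psi_i(h,\langle c,3x+1\rangle)$ is defined, then it differs from $Y(x)$.

These classes are uniformly $\Pi^0_1$. Let $\mathcal L$ be the associated family.

Suppose that $z\in A$, and let $\varphi_i$ decide a hypothesis space $\mathcal H$. Enumerate into $G$:

- every $h$ such that $\langle c,0\rangle\in H_h$ for some $c=\langle k,w\rangle$ with $k\ge i$;
- every $h$ such that, for some $c=\langle k,w\rangle$ and some $s$ with $w\in V^k_s$, the set $H_h$ contains $\langle c,0\rangle$ but no $\langle c,3x+1\rangle$ with $x<s$;
- one index for each of the finitely many sets $B_{\langle k,w\rangle}$ with $k<i$ and $w\notin V^k$.

Then $G$ contains an index of every $B_c$. No index of the first kind describes a decoy, by condition 2 and because $\psi_i=\varphi_i$. No index of the second kind does, by condition 1. The sets $B_c$ are not decoys either. So Lemma 15(c) gives a learner.

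Suppose that $z\notin A$, and fix $k$ with $V^k$ coinfinite. The finitely many functions $\psi_0,\ldots,\psi_k$ have recursive domains. Hence, for $c=\langle k,w\rangle$, the sets

$$Y_{c,n}=\{n\}\cup\{x: x=n+1+\langle i,h\rangle\text{ with }i\le k\text{ and }\psi_i(h,\langle c,3x+1\rangle)\downarrow=0\}$$

are recursive uniformly in $w$ and $n$. If $w\notin V^k_n$, then $Y_{c,n}\in\mathcal Q_c$.

Let $D$ consist of the strings $B_c[n]$ with $c=\langle k,w\rangle$, $n>\langle c,0\rangle$ and $w\notin V^k_n$. Such a string determines $c$ and $n$, and $D$ is recursive. Put $X_{B_c[n]}=Z_c(Y_{c,n})$. By Lemma 15(b) this is a trap. It catches $B_{\langle k,w\rangle}$ for every $w\notin V^k$. By Theorem 13(b), $\mathcal L$ is not prescribed non U-shaped learnable. ∎

By Remark 3(a), both theorems hold for decisive learning too. The last construction also shows directly that finitely many exceptions do not explain the gap between prescribed and uniform learning.

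**Example 18.** *There is an infinite family which is prescribed non U-shaped learnable and class-preserving-uniformly conservatively learnable, but which cannot be made uniformly non U-shaped learnable by deleting finitely many members.*

**Proof.** Take $V^k=\mathbb N-\{0\}$ for all $k$ in the last proof. The resulting family is prescribed non U-shaped learnable. By Lemma 15(a), the constant 0 is a tell-tale function on the family itself, so Theorem 7(b) applies.

After finitely many deletions, there is a $k$ for which all members $B_c$ and $F_{c,\beta}$ with $c$ of the form $\langle k,w\rangle$ remain. The trap defined above for this $k$ is a trap for the remaining family, and it catches $B_{\langle k,0\rangle}$. Now apply Theorem 13(a). ∎

## 5 Monotonic Learning

The finiteness conditions of Remark 3(b) are not sufficient [12, Example 21]. What is needed is an effective bound on all supersets of a member. Call $n$ a *ceiling* for $L\in\mathcal L$ if every member of $\mathcal L$ containing $L$ has only elements below $n$.

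**Theorem 19.** *$\mathcal L$ is uniformly monotonically learnable iff there is a recursive $r$ such that $r(a)$ is a ceiling for $L_a$ for every $a$.*

**Proof.** Let $M_0,M_1,\ldots$ witness uniform monotonic learnability. By Remark 3(b), all members are finite. Given $a$, use the recursion theorem to compute a $d$ as follows. Simulate $M_d$ on $T_a$, let $u$ and $v$ be the first two distinct indices it outputs, and set

$$\varphi_d(\langle b,j\rangle,x)=\begin{cases}1,&\text{if }\langle b,j\rangle\text{ is found to be }u\text{ within }x\text{ steps};\\0,&\text{if }\langle b,j\rangle\text{ is found to be }v\text{ within }x\text{ steps};\\L_b(x),&\text{otherwise.}\end{cases}$$

This decides a hypothesis space for $\mathcal L$, so $u$ exists. As $H_u$ is cofinite and therefore incorrect, $v$ exists too. Let $r(a)$ be the number of steps needed to find both. Every $x\ge r(a)$ lies in $H_u-H_v$. By monotonicity, no such $x$ lies in a member containing $L_a$.

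Conversely, let $r$ and a hypothesis space be given. On input $\sigma$, look for the least $a\le|\sigma|$ with $\mathrm{content}(\sigma)=L_a$. This is decidable using $r$. If there is none, output ?. Otherwise output the least $h$ such that $H_h$ agrees with $L_a$ below $r(a)+|\sigma|$. Such a conjecture satisfies

$$H_h\cap L=\mathrm{content}(\sigma)\quad\text{for every }L\in\mathcal L\text{ containing }\mathrm{content}(\sigma).\tag{1}$$

So the learner is monotonic. On a text for a member, it converges to the least index of that member. ∎

Finite classes are prescribed monotonically learnable [12, Theorem 17], and every infinite indexed family can be indexed without repetitions. So the next theorem settles the prescribed case.

**Theorem 20.** *Let $\mathcal L$ be infinite and indexed without repetitions. Then $\mathcal L$ is prescribed monotonically learnable iff both of the following hold.*

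(a) *There is a recursive $r$ such that $r(a)$ is a ceiling for $L_a$ for almost all $a$.*

(b) *Every $L\in\mathcal L$ has a finite subset $D$ such that $D\subseteq L_a\subseteq L_b$ implies $L\cap L_b\subseteq L_a$.*

**Proof.** Every monotonic learner $M$ for $\mathcal L$ satisfies

$$H_{M(\sigma)}\cap L_b\subseteq L_a\quad\text{whenever }M(\sigma)\neq{?}\text{ and }\mathrm{content}(\sigma)\subseteq L_a\subseteq L_b,\tag{2}$$

because $\sigma$ extends within $L_a$ to a sequence on which $M$ conjectures $L_a$. To obtain (b), let $D$ be the content of an initial segment of a text for $L$ on which $M$ conjectures $L$.

For the necessity of (a), list all partial-recursive learners as $N_0,N_1,\ldots$. For $i\le a$, let $u(i,a)$ and $v(i,a)$ be the first two distinct indices of the form $\langle a,j\rangle$ which $N_i$ outputs on $T_a$, as far as they exist. Call $\langle a,j\rangle$ *filled at stage $x$* if it is found within $x$ steps to be $u(i,a)$ or $v(i,a)$ for some $i\le a$.

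At stage $x$, look for the least $i$ not yet *defeated* for which there is an $a$ with $i\le a\le x$ such that $x\in L_a$ and both $u(i,a)$ and $v(i,a)$ are found within $x$ steps. If there is one, take the least such $a$, set $H_{v(i,a)}(x)=0$ and declare $i$ defeated. For every other index $\langle b,j\rangle$, let $H_{\langle b,j\rangle}(x)$ be 1 if the index is filled at stage $x$, and $L_b(x)$ otherwise.

For each $a$, only finitely many indices $\langle a,j\rangle$ are ever filled, and the others describe $L_a$. The defeats affect the filled ones at no more than $a+1$ places, all of them in $L_a$. Thus $\mathcal H$ is a hypothesis space for $\mathcal L$, and filled indices describe cofinite sets.

Let $N_i$ be a monotonic learner for $\mathcal L$ with respect to $\mathcal H$. Then $i$ is never defeated, since otherwise some $x\in L_a$ would lie in $H_{u(i,a)}-H_{v(i,a)}$. By Remark 3(b), one can choose $a_0\ge i$ such that $L_a$ is finite for all $a\ge a_0$ and no $i'<i$ is defeated at a stage $x\ge a_0$.

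Let $a\ge a_0$. The indices of $L_a$ are exactly the $\langle a,j\rangle$ which are never filled. Since $N_i$ outputs one of them on $T_a$, both $u(i,a)$ and $v(i,a)$ exist. Let $r(a)$ be the least $x\ge a$ such that both are found within $x$ steps.

No $x\ge r(a)$ is in $L_a$, since otherwise some $i'\le i$ would be defeated at stage $x$. Hence $H_{u(i,a)}$ contains every $x\ge r(a)$. By (2), no such $x$ belongs to a member containing $L_a$. Setting $r(a)=0$ for $a<a_0$ gives (a).

Now assume (a) and (b). Call a member *ordinary* if it has a ceiling, and *exceptional* otherwise. There are finitely many exceptional members. After a finite change, $r$ gives ceilings for all ordinary ones. No exceptional member contains an ordinary one, as it would inherit the ceiling.

Choose $n$ so large that, for all exceptional $E$ and $E'$, the set $D_E=\{x\in E:x<n\}$ satisfies (b) for $E$, and $D_E\subseteq E'$ implies $E\subseteq E'$. Given a hypothesis space, fix an index of each exceptional member. On input $\sigma$, the learner applies the first applicable rule below.

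1. If $\mathrm{content}(\sigma)$ is an ordinary $L_a$ with $a\le|\sigma|$, conjecture as in the proof of Theorem 19.
2. If $D_E\subseteq\mathrm{content}(\sigma)\subseteq E$ for an exceptional $E$, output its fixed index. By the choice of $n$, there is at most one such $E$.
3. Output ?.

On a text for an ordinary member, rule 1 gives convergence to a correct index. On a text for an exceptional member, rule 1 never applies and rule 2 gives convergence to a correct index.

For monotonicity, compare conjectures on $\sigma$ and $\sigma\tau$, where $\mathrm{content}(\sigma\tau)\subseteq L_b$. Every conjecture contains the data seen. So if the earlier one comes from rule 1, the required inclusion follows from (1).

Otherwise the earlier conjecture is an exceptional $E$, with $D_E\subseteq\mathrm{content}(\sigma)$. If the later one is an exceptional $E'$ given by rule 2, then $D_E\subseteq E'$ and so $E\subseteq E'$. If the later one comes from rule 1, then $D_E\subseteq\mathrm{content}(\sigma\tau)=L_a\subseteq L_b$ for some $a$. By (b), $E\cap L_b\subseteq L_a$, and the later conjecture contains $L_a$. ∎

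## References

1. Dana Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21:46–62, 1980.
2. Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
3. Ganesh Baliga, John Case and Sanjay Jain. The synthesis of language learners. *Information and Computation*, 152:16–43, 1999.
4. Ganesh Baliga, John Case, Wolfgang Merkle, Frank Stephan and Rolf Wiehagen. When unlearning helps. *Information and Computation*, 206:694–709, 2008.
5. Julian Berger et al. Maps for learning indexable classes. arXiv:2010.09460, 2020.
6. Achilles Beros. Learning theory in the arithmetic hierarchy. *Journal of Symbolic Logic*, 79:908–927, 2014.
7. Richard Friedberg. Un contre-exemple relatif aux fonctionnelles récursives. *Comptes Rendus de l'Académie des Sciences*, 247:852–854, 1958.
8. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
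9. Mathieu Hoyrup and Cristóbal Rojas. On the information carried by programs about the objects they compute. *Theory of Computing Systems*, 61:1214–1236, 2017.
10. Sanjay Jain, Qinglong Luo and Frank Stephan. Learnability of automatic classes. *Journal of Computer and System Sciences*, 78:1910–1927, 2012.
11. Sanjay Jain and Frank Stephan. Numberings optimal for learning. *Journal of Computer and System Sciences*, 76:233–250, 2010.
12. Sanjay Jain, Frank Stephan and Nan Ye. Prescribed learning of indexed families. *Fundamenta Informaticae*, 83:159–175, 2008.
13. Sanjay Jain, Frank Stephan and Nan Ye. Prescribed learning of r.e. classes. *Algorithmic Learning Theory, ALT 2007, Springer Lecture Notes in Artificial Intelligence* 4754:64–78, 2007.
14. Klaus-Peter Jantke. Monotonic and non-monotonic inductive inference. *New Generation Computing*, 8:349–360, 1991.
15. Bakhadyr Khoussainov and Anil Nerode. Automatic presentations of structures. *Logic and Computational Complexity, Springer Lecture Notes in Computer Science* 960:367–392, 1995.
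16. Georg Kreisel, Daniel Lacombe and Joseph Shoenfield. Partial recursive functionals and effective operations. In *Constructivity in Mathematics*, pages 290–297, North-Holland, 1959.
17. Emil Post. Recursively enumerable sets of positive integers and their decision problems. *Bulletin of the American Mathematical Society*, 50:284–316, 1944.
18. Robert Soare. *Recursively Enumerable Sets and Degrees.* Springer, 1987.
19. Thomas Zeugmann and Steffen Lange. A guided tour across the boundaries of learning recursive languages. *Algorithmic Learning for Knowledge-Based Systems, Springer Lecture Notes in Artificial Intelligence* 961, 1995.
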